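\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gm}{\mathsf{G}}
\newcommand{\Xm}{\mathsf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Rp}{\mathbf{R}'}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{Projection and Communication Lower Bounds for\\ Novel Word Detection in Separable Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Ishwar, Rohban and Saligrama showed that the simplicial condition characterizes when the novel words of a separable topic model can be detected. Their detector projects the word co-occurrence matrix onto random directions and is intended for distributed corpora. We determine how few projections, and nearly how few bits, this task requires. Consider $K$ topics, $W$ words and a relative simplicial margin $\gamma\ge K^{-1/10}$. We prove that every algorithm that accesses the population co-occurrence matrix through projections needs $\Omega(\gamma^{-2}\log K)$ of them, even if it is randomized, chooses its directions adaptively and has unlimited computing power. Isotropic random directions attain this bound. We also prove that, already for a constant number of servers, every interactive protocol must communicate $\Omega(W\gamma^{-2}\log K)$ bits, however many documents the servers hold and whatever statistics they use. One round of quantized random projections attains this up to a factor $\log(1/\gamma)$. Both lower bounds are unconditional.
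\end{abstract}

\section{Introduction}

A topic model explains a corpus by a small number of latent word distributions. These $K$ topics are the columns of a column-stochastic $W\times K$ matrix $\bm\beta$. Each of $M$ documents draws a vector $\bm\theta$ of topic weights from a prior, and then draws $N$ independent words from $\mathbf A=\bm\beta\bm\theta$. Many algorithms with provable guarantees \cite{AGKM,AGM,DIRS,DIS} assume the following.

\begin{condition}[Separability]
Every topic has a \emph{novel word}, that is, a word that has positive probability in this topic and in no other.
\end{condition}

Let $\mathbf a=\E\bm\theta$ and $\mathbf p=\E\mathbf A$, both assumed positive. The normalized topic correlation matrix and the normalized word co-occurrence matrix are
\[
\Rp=\diag(\mathbf a)^{-1}\E[\bm\theta\bm\theta^\top]\diag(\mathbf a)^{-1},
\qquad
\C=\diag(\mathbf p)^{-1}\E[\mathbf A\mathbf A^\top]\diag(\mathbf p)^{-1}.
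\]
The novel words of one topic have the same row in $\C$, and every row of $\C$ is a convex combination of these $K$ \emph{novel rows}. The \emph{simplicial condition} asks that no row of $\Rp$ lie in the convex hull of the others. It makes the novel rows the vertices of the convex hull of all rows of $\C$.

Ding, Ishwar, Rohban and Saligrama \cite{DIRS} showed that this condition is necessary and sufficient for consistent detection of the novel words. Their algorithm computes an estimate of $\C u$ for $P$ Gaussian directions $u$ and counts how often each word gives the largest value. The number $P$ governs its cost. The running time is $O(MNP+WP+K^2)$, and since a projection is a sum over documents, a server holding part of the corpus needs to send only $W$ numbers per direction. Their guarantee takes $P$ of order $q_\wedge^{-2}\log W$, where $q_\wedge\le 1/K$ is the smallest solid angle of a vertex \cite{DIS}. If the projected values are kept and not merely counted, a standard dimension reduction argument lowers $P$ to $O(\gamma^{-2}\log K)$, where $\gamma$ is the simplicial margin divided by the diameter. Dimension reduction is used in this way in \cite{AKZ}, for example. This leaves two questions.
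\begin{enumerate}
\item[(a)] Can directions chosen adaptively from the data do better than random ones?
\item[(b)] Can servers save communication by interacting, or by sending something other than projections?
\end{enumerate}

\begin{table}[t]
\caption{Numbers of linear queries for finding vertices and for related tasks.}
\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Reference} & {\bf Task} & {\bf Algorithms} & {\bf Queries}\\ \hline
\cite{DIRS,DIS} & novel words & random, maximizers only & $O(q_\wedge^{-2}\log W)$\\ \hline
\cite{DS} & vertices & random, maximizers only & $O(q_\wedge^{-1}\log K)$\\ \hline
Standard (Sec.~\ref{sec:alg}) & novel words & random, all values & $O(\gamma^{-2}\log K)$\\ \hline
\cite{GG} & recovery in the $\ell_1$ ball & deterministic & $\Omega(\gamma^{-2}\log(K\gamma^2))$\\ \hline
\cite{WF} & matrix games & randomized, adaptive & $\widetilde\Omega(\gamma^{-2/3})$\\ \hline
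Theorem~\ref{thm:proj} & novel words & randomized, adaptive & $\Omega(\gamma^{-2}\log K)$\\ \hline
\end{tabular}
\end{table}

We know of no earlier lower bound on either resource for novel word detection. Table~\ref{tab} lists the closest results. Bounds of the form $\gamma^{-2}\log K$ are known for Gelfand widths \cite{GG} and for embedding or storing all distances of a point set \cite{LN,AK}. They do not cover randomized adaptive algorithms, and the distinction matters: adaptivity recovers a point of the $\ell_1$ ball in $\R^K$ to Euclidean error $\gamma$ from $O(\gamma^{-2}\log\log K)$ measurements \cite{IPW}. Separating one point from a convex hull is a matrix game. When products with a matrix and with its transpose are both allowed, such games need $\widetilde\Omega(\gamma^{-2/3})$ products \cite{KS,WF}. That exponent cannot be raised, by an algorithm of Karmarkar, O'Carroll and Sidford (see \cite{WF}). A bound $\Omega(\gamma^{-2})$ holds for a weaker, one-sided oracle \cite{KS}.

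In this paper we answer (a) in the negative up to a constant factor, and (b) in the negative up to a factor $\log(1/\gamma)$. The idea is to hide one novel word among many mixed words. Each mixed word is a scaled, slightly noisy average of about $\gamma^{-2}$ vertices of a random polytope. The novel word is a Gaussian point of about the same length, and it lies outside the polytope. We show that neither a few linear measurements nor a little communication can distinguish these two kinds of point, even when the polytope is known.

The proofs borrow several ideas. The comparison of a smoothed random point set with a Gaussian is a form of soft covering \cite{Wyner}, which we combine with Lindeberg's replacement method. The treatment of adaptive products with a Gaussian matrix follows \cite{SER}. The communication bound uses conditional information as in \cite{BJKS}, truncated rectangles as in \cite{KLLRX}, and the contraction of information by Gaussian noise, which underlies lower bounds for distributed estimation \cite{BGMNW}.

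\section{Simplicial Margin}

We use a quantitative form of the simplicial condition. Vector norms are Euclidean and logarithms are natural.

\begin{definition}
A separable topic model is \emph{$(\gamma,\Delta)$-simplicial} if any two rows of $\C$ are within distance $\Delta$, and each of the $K$ novel rows is at distance at least $\gamma\Delta$ both from the convex hull of the other $K-1$ and from the row of every non-novel word.
\end{definition}

A \emph{detector} is given $K,W,\gamma,\Delta$ and the word frequencies $\mathbf p$. On every $(\gamma,\Delta)$-simplicial model it must output the set of novel words with probability at least $1/2$. It may be randomized, and its computation is unrestricted. We consider two kinds of access to the data.

A \emph{projection detector} chooses $u_1,\dots,u_P\in\R^W$ one at a time and receives each vector $\C u_t$ exactly.

A \emph{distributed detector} runs on $S$ servers that hold equal shares of the corpus. All servers have the same $\bm\beta$, each has its own prior, and the prior of the model is their average. Each server knows the distribution of $\mathbf A$ for its own documents exactly. It can therefore generate any number of documents of any length, so a lower bound here applies to all $M$ and $N$. The servers share random bits and write at most $B$ bits on a common board. The board and the shared random bits determine who writes next and, at the end, the output.

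There are absolute constants $c>0$ and $s\in\mathbb N$ such that the next two theorems hold, for a suitable $\Delta$, whenever
\begin{equation}\label{eq:range}
K^{-1/10}\le\gamma\le c,\qquad 2K\le W\le K^{c/\gamma^2}.
\end{equation}

\begin{theorem}[Projections]\label{thm:proj}
Every projection detector has $P\ge c\,\gamma^{-2}\log K$.
\end{theorem}

\begin{theorem}[Communication]\label{thm:comm}
Every distributed detector for $s$ servers has $B\ge c\,W\gamma^{-2}\log K$.
\end{theorem}

Both bounds hold even if all words are equally frequent and the novel words of $K-1$ topics are revealed in advance. They also hold under the stronger \emph{diagonal dominance} condition discussed in \cite{DIRS}, namely $R'_{kk}>R'_{kl}$ for all $k\ne l$. The matching upper bounds combine standard tools and are proved in Sec.~\ref{sec:alg}.

\begin{proposition}\label{prop:upper}
For all $W\ge K\ge2$ and $\gamma\le 1/2$, there is a projection detector that uses $O(\gamma^{-2}\log K)$ independent isotropic Gaussian directions. There is also a distributed detector in which each server writes a single message of $O(W\gamma^{-2}\log K\,\log(S/\gamma))$ bits.
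\end{proposition}

\section{Hard Topic Models}\label{sec:hard}

\paragraph{Parameters.} Put
\begin{gather*}
\ell=\log K,\quad T=\lfloor 1/(36\gamma^2)\rfloor,\quad \delta=1/600,\quad \eta=\sqrt{1-\delta^2},\quad \rho_0=1/(\delta\sqrt T),\\
m=\lceil 10^4T\ell/s\rceil,\quad n=sm,\quad D=\lfloor c_1T\ell\rfloor,\quad q=50s+1,\quad H=K^{1/50}.
\end{gather*}
We choose first $s$ large, then $c_1$ small, and finally $c$ small. By \eqref{eq:range}, the last choice makes $T$ and $K$ as large as we wish. In this way we get $10^4T\ell\le n\le 2\cdot10^4T\ell$ and
\begin{equation}\label{eq:const}
\rho_0^2\le \tfrac1{5000},\qquad 2550\,m\rho_0^2\le \ell/2,\qquad 2Dq^2\rho_0^2\le \ell/2,\qquad \ell\le D\le m .
\end{equation}
Also $T\le K^{1/5}$ and $n=O(K^{1/5}\ell)$. The notation $o(1)$ refers to $K\to\infty$, uniformly over \eqref{eq:range}.

We split $y\in\R^n$ into $s$ blocks $y^{(1)},\dots,y^{(s)}\in\R^m$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. We write $\Gm[f]=\E f(g)$ and $U_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,g)$. We use Gaussian hypercontractivity \cite[Sec.~11.1]{OD} in the following two forms, where $f,h\ge0$, $0\le\rho\le1$, and the norms are taken in Gaussian measure:
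\begin{equation}\label{eq:hyper}
\|U_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)},\qquad
\Gm[h\,U_\rho f]\le\|h\|_{1+\rho}\|f\|_{1+\rho}.
\end{equation}

\paragraph{The known topics.} Let $\mathcal Q$ be the class of functions $\min(H,e^{Q})$, where $Q$ is a polynomial of degree at most two on $\R^n$. Let $\mathcal F$ be the class of products $\prod_{i=1}^s\min(H^{1/s},f_i)$, where each $f_i$ is a mixture of members of $\mathcal Q$.

\begin{lemma}\label{lem:X}
There are points $x_1,\dots,x_{K-1}\in\R^n$ with the following properties. Here $\Xm[f]$ is the average of $f$ over the points, and $\bar x$ is their mean.
\begin{enumerate}
\item[(i)] $0.9n\le\|x_j\|^2\le1.1n$ for all $j$, and $|x_i^\top x_j|\le0.04\,n/\sqrt T$ for $i\ne j$.
\item[(ii)] $T\|\bar x\|^2=o(1)$, and $\Xm[xx^\top]=I+o(1)$ in operator norm.
\item[(iii)] Their convex hull contains the ball of radius $\sqrt\ell/2$ about the origin.
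\item[(iv)] $|\Xm[f]-\Gm[f]|\le\frac12K^{-1/4}$ for all $f\in\mathcal Q\cup\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent standard Gaussian points. We show that each property holds with probability $1-o(1)$.

In (i), a norm bound fails with probability at most $2e^{-n/800}\le 2K^{-12}$. Given a point $x_j$ that satisfies it, an inner product bound fails with probability at most $2\exp(-0.0016n/(2.2T))\le2K^{-7}$. Property (ii) follows from Markov's inequality, because $\E\|\bar x\|^2=O(n/K)$ and $\E\|\Xm[xx^\top]-I\|_F^2=O(n^2/K)$.

A VC-subgraph class of index $d$ with values in $[0,H']$ has Rademacher complexity $O(H'\sqrt{d/K})$ on $K-1$ points. For any class, the expected uniform deviation of sample means is at most twice the Rademacher complexity \cite[Chapters 2.2, 2.3, 2.6]{VW}. For halfspaces the deviation is thus $O(\sqrt{n/K})$. For a unit vector $e$, the halfspace $\{x:e^\top x\ge\sqrt\ell/2\}$ has Gaussian measure $K^{-1/8-o(1)}$, which is much larger. Every such halfspace therefore contains a point, and (iii) follows.

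The class $\mathcal Q$ is a monotone transform of a vector space of dimension $O(n^2)$. Hence it has index $O(n^2)$ and Rademacher complexity $O(Hn/\sqrt K)$. Taking mixtures does not increase this complexity. The map $(t_1,\dots,t_s)\mapsto\prod_i\min(H^{1/s},t_i)$ is $\sqrt s\,H$-Lipschitz on $[0,\infty)^s$. By the vector contraction inequality \cite{Maurer}, a $\lambda$-Lipschitz function of $s$ members of a class ranges over a class with at most $\sqrt2\,\lambda s$ times the complexity. So $\mathcal F$ has complexity $O(H^2n/\sqrt K)=O(K^{-0.26}\ell)$, and Markov's inequality gives (iv).
\end{proof}

\paragraph{The candidates.} Fix these points, and let them be known to the detector. Let $\mu$ be the distribution of
\[
y=\frac{\eta}{\sqrt T}\sum_{t=1}^Tx_{j_t}+\delta g,
\]
where the indices $j_t$ are independent and uniform. There are $L=W-K+1$ candidate words. Under $\PP_0$, the rows $y_1,\dots,y_L$ of a matrix $Y$ are independent samples from $\mu$. Under $\PP_w$, for $1\le w\le L$, row $w$ is instead standard Gaussian. In both cases we set
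\[
V=\eta Y+\delta G,
\]
where $G$ is an independent standard Gaussian matrix, and we call the rows of $V$ $v_1,\dots,v_L$.

Assign to the $W$ words the points $x_1,\dots,x_{K-1}$ and $v_1/(2\sqrt T),\dots,v_L/(2\sqrt T)$. Let $\bar z$ be the mean of these points, and let $Z$ be the $W\times n$ matrix whose rows are the points minus $\bar z$. A document chooses a uniform column $Z^j$ of $Z$ and a uniform sign, and has word distribution
\begin{equation}\label{eq:model}
\mathbf A=\frac1W\Bigl(\mathbf 1\pm\frac{Z^j}{3\sqrt n}\Bigr).
\qquad\text{Thus}\qquad
\mathbf p=\frac{\mathbf 1}{W},\qquad \C=\mathbf 1\mathbf 1^\top+\frac{ZZ^\top}{9n^2}.
\end{equation}
Server $i$ holds the documents whose column lies in block $i$. Its input depends only on block $i$ of the columns of $V$. Put $\sigma^2=K-1+L/(4T)$ and $\Delta=2.2\,\sigma\sqrt n/(9n^2)$.

\begin{lemma}\label{lem:valid}
With $\PP_w$-probability $1-o(1)$, \eqref{eq:model} is a $(\gamma,\Delta)$-simplicial model with $K$ topics and diagonally dominant $\Rp$. Its novel words are the $K-1$ known words and candidate $w$.
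\end{lemma}

\begin{proof}
Each estimate below holds with probability $1-o(1)$.

\emph{The other candidates are inside.} The point of a candidate other than $w$ is
\[
\frac{\eta^2}{2}\cdot\frac1T\sum_tx_{j_t}+\frac{\xi}{2\sqrt T},\qquad \xi\sim\mathcal N(0,\delta^2(1+\eta^2)I).
\]
Since $We^{-n/8}=o(1)$, all these vectors $\xi$ have norm at most $2\delta\sqrt n$. The second term is then $1-\eta^2/2$ times a vector of norm at most $2\delta\sqrt{n/T}\le\sqrt\ell/2$. By Lemma~\ref{lem:X}(iii), the point lies in $\conv\{x_j\}$. Its norm is at most $0.53\sqrt n$, so it is at distance at least $0.4\sqrt n$ from every $x_j$.

\emph{Candidate $w$ is outside.} The vector $v_w$ is standard Gaussian, so Lemma~\ref{lem:X}(i) still holds when $v_w$ is added to the list of points. Call the $x_j$ and $v_w/(2\sqrt T)$ the novel points. Any two distinct novel points satisfy
\begin{equation}\label{eq:sep}
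z^\top z'\le\|z\|^2/10,\qquad \|z\|^2\ge0.225\,n/T.
\end{equation}
Each novel point is therefore at distance at least $0.9\|z\|\ge0.4\sqrt{n/T}$ from the convex hull of the others. In particular, the point of $w$ is that far from all other candidates. The diameter of the $W$ points is at most $2.1\sqrt n$, so $\mathbf A$ is a probability vector.

\emph{The topic model.} Write the point of each word $i$ as a convex combination of the novel points, with weights $\lambda_{ik}$, where $k$ runs over the corresponding $K$ words. Then $A_i=\sum_k\lambda_{ik}A_k$. Set $b_k=\sum_i\lambda_{ik}$, $\beta_{ik}=\lambda_{ik}/b_k$ and $\theta_k=b_kA_k$. Then $\bm\beta$ is column-stochastic, $\bm\theta$ is a probability vector and $\mathbf A=\bm\beta\bm\theta$. The novel words are exactly those claimed.

\emph{The rows of $\C$.} By Lemma~\ref{lem:X}(i) and (ii), each row $v$ of $V$ has $\|\E v\|=o(1)$, $\E vv^\top=I+o(1)$ and $\E\|v\|^4=O(T^2n^2)=o(L)$. By Chebyshev's inequality, $V^\top V=L(I+o(1))$ and the mean row $\bar v$ has norm $o(1)$. By convexity,
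\[
W\|\bar z\|^2\le(K-1)\|\bar x\|^2+L\|\bar v\|^2/(4T),
\]
which is both $o(\sigma^2)$ and $o(W/T)$. Hence $Z^\top Z=\sigma^2(I+o(1))$. The affine map from points to rows of $\C$ thus multiplies all distances by $(1+o(1))\sigma/(9n^2)$. The diameter becomes at most $\Delta$, and the distances bounded below above become at least $\Delta/(6\sqrt T)\ge\gamma\Delta$.

Finally, $\Rp$ is the submatrix of $\C$ on the novel words. So $9n^2(R'_{kk}-R'_{kl})=(z-\bar z)^\top(z-z')$ for two distinct novel points $z,z'$. By \eqref{eq:sep}, this is at least $0.2\,n/T-o(\sqrt{n/T})>0$.
\end{proof}

\paragraph{Indistinguishability.} Someone who sees all of $y$ can easily tell $\mu$ from a Gaussian. The following two kinds of test cannot.

\begin{definition}
A function $\varphi:\R^n\to[0,1]$ is a \emph{linear test} if $\varphi(y)$ is the acceptance probability of a randomized algorithm that makes at most $D$ adaptive linear measurements of $y$. It is a \emph{product test} if it is a finite sum
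\[
\varphi(y)=\sum_\pi\omega_\pi\prod_{i=1}^sh_{\pi,i}(y^{(i)}),
\qquad 0\le h_{\pi,i}\le1,\quad\omega_\pi\ge0,\quad\sum_\pi\omega_\pi\le e^D.
\]
\end{definition}

\begin{lemma}\label{lem:fool}
Every linear or product test satisfies $\E_{y\sim\mu}\varphi(y)\ge\Gm[\varphi]-K^{-1/20}$.
\end{lemma}

\begin{proof}
\emph{Reduction to one summand.} For $0\le t\le T$ put $\tau_t^2=1-t\eta^2/T\ge\delta^2$ and
\[
y[t]=\frac\eta{\sqrt T}\sum_{i\le t}x_{j_i}+\tau_tg.
\]
Then $y[0]$ is standard Gaussian and $y[T]\sim\mu$. Condition on $j_1,\dots,j_{t-1}$ and let $\rho=\eta/(\tau_{t-1}\sqrt T)\le\rho_0$. The vectors $y[t-1]$ and $y[t]$ are obtained from $g$ and from $\rho x_{j_t}+\sqrt{1-\rho^2}\,g$ by the same scaling and translation. Both classes of tests are closed under these operations. Since $T\le K^{1/5}$, it suffices to prove
\begin{equation}\label{eq:step}
\Xm[U_\rho\varphi]\ge\Gm[\varphi]-K^{-1/4}\qquad\text{for every test $\varphi$ and every }0<\rho\le\rho_0.
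\end{equation}

\emph{The kernel.} Let $\Lambda_d(x,y)$ be the density at $y$ of $\mathcal N(\rho x,(1-\rho^2)I_d)$ relative to $\mathcal N(0,I_d)$. It is symmetric in $x$ and $y$, has Gaussian mean one in each of them, and is the exponential of a quadratic polynomial. Suppose that $x,y$ are $\rho$-correlated standard Gaussians, and let $g_1,g_2$ be the standardized versions of $x+y$ and $x-y$. These are independent, and
\[
\log\Lambda_d(x,y)=-\tfrac d2\log(1-\rho^2)+\tfrac\rho2\bigl(\|g_1\|^2-\|g_2\|^2\bigr).
\]
Define the truncation loss $e_d(y)=\Gm[(\Lambda_d(\cdot,y)-H)_+]$. Its Gaussian mean is at most the probability that $\Lambda_d(x,y)>H$ for the correlated pair. For $d\le m$, Markov's inequality for $\Lambda_d^{50}$ and \eqref{eq:const} give
\begin{equation}\label{eq:trunc}
\Gm[e_d]\le K^{-1}(1-\rho^2)^{-25d}(1-2500\rho^2)^{-d/2}\le K^{-1}e^{2550\,d\rho^2}\le K^{-1/2}.
\end{equation}

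\emph{Linear tests.} Fix the random choices of the algorithm. We may assume that it measures along exactly $D$ orthonormal directions. Let $\zeta\in\R^D$ be the answers, $E_\zeta$ the $n\times D$ matrix of directions, and $\chi(\zeta)\in\{0,1\}$ the decision. On a standard Gaussian input, $\zeta$ is standard Gaussian. On the input $\mathcal N(\rho x,(1-\rho^2)I)$, the answer along a new direction $e$ is $\mathcal N(\rho e^\top x,1-\rho^2)$ given the past. The likelihood ratio of the answers is therefore $\Lambda_D(E_\zeta^\top x,\zeta)$, and
\[
U_\rho\varphi(x)=\E_{\zeta\sim\mathcal N(0,I_D)}\bigl[\chi(\zeta)\,\Lambda_D(E_\zeta^\top x,\zeta)\bigr].
\]
For each $\zeta$, the function $x\mapsto\min(H,\Lambda_D(E_\zeta^\top x,\zeta))$ belongs to $\mathcal Q$ and has Gaussian mean $1-e_D(\zeta)$. Lemma~\ref{lem:X}(iv) gives $\Xm[U_\rho\varphi]\ge\Gm[\varphi]-\Gm[e_D]-\frac12K^{-1/4}$. With \eqref{eq:trunc}, this proves \eqref{eq:step}.

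\emph{Product tests.} Let $\nu_\pi=\omega_\pi\prod_i\Gm[h_{\pi,i}]$, so that $\sum_\pi\nu_\pi=\Gm[\varphi]\le1$. Discard every term in which some $\Gm[h_{\pi,i}]$ is less than $e^{-2D}$. This removes at most $e^{-D}\le K^{-1}$ from $\sum_\pi\nu_\pi$. For the remaining terms, define functions on $\R^m$ by
\[
F_{\pi,i}(x)=\frac{U_\rho h_{\pi,i}(x)}{\Gm[h_{\pi,i}]},\qquad
f_{\pi,i}(x)=\frac{\Gm[h_{\pi,i}\min(H,\Lambda_m(x,\cdot))]}{\Gm[h_{\pi,i}]}\le F_{\pi,i}(x).
\]
Then
\[
U_\rho\varphi(x)\ge\sum_\pi\nu_\pi\prod_i\min\bigl(H^{1/s},f_{\pi,i}(x^{(i)})\bigr),
\]
and each product belongs to $\mathcal F$. As $\Gm[F_{\pi,i}]=1$, the $i$th factor has Gaussian mean between $1-\alpha_{\pi,i}-\alpha'_{\pi,i}$ and $1$, where
\[
\alpha_{\pi,i}=\Gm[F_{\pi,i}-f_{\pi,i}]=\frac{\Gm[h_{\pi,i}e_m]}{\Gm[h_{\pi,i}]},\qquad
\alpha'_{\pi,i}=\Gm[(F_{\pi,i}-H^{1/s})_+].
\]
Since $\varphi\le1$, inequality \eqref{eq:trunc} gives, for each $i$,
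\[
\sum_\pi\nu_\pi\alpha_{\pi,i}\le\E[\varphi(g)\,e_m(g^{(i)})]\le K^{-1/2}.
\]
Next put $p=1+\rho^2(q-1)$. The first inequality in \eqref{eq:hyper} and $0\le h_{\pi,i}\le1$ give $\|F_{\pi,i}\|_q\le\Gm[h_{\pi,i}]^{1/p-1}\le e^{2Dq\rho^2}$. By \eqref{eq:const},
\[
\alpha'_{\pi,i}\le H^{-(q-1)/s}\|F_{\pi,i}\|_q^q\le K^{-1}e^{2Dq^2\rho^2}\le K^{-1/2}.
\]
The blocks of a Gaussian vector are independent, so the product indexed by $\pi$ has Gaussian mean at least $1-\sum_i(\alpha_{\pi,i}+\alpha'_{\pi,i})$. Lemma~\ref{lem:X}(iv) now yields
\[
\Xm[U_\rho\varphi]\ge\Gm[\varphi]-K^{-1}-2sK^{-1/2}-\tfrac12K^{-1/4},
\]
which proves \eqref{eq:step}.
\end{proof}

\section{Lower Bounds}

We run a detector on the instances of Sec.~\ref{sec:hard} and regard its output as a single candidate $\hat w$. On instances that violate the promise we still enforce its budget, and a server whose input is not a valid distribution uses a fixed default input. By Lemma~\ref{lem:valid},
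\begin{equation}\label{eq:success}
\frac1L\sum_{w=1}^L\PP_w(\hat w=w)\ge\frac12-o(1).
\end{equation}
By averaging, we may fix all the randomness of the detector and keep \eqref{eq:success}. Both proofs compare $\PP_w$ with $\PP_0$.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Suppose that $P\le D$. By \eqref{eq:model}, a product with $\C$ can be computed from one \emph{left query} $V^\top u$ and one \emph{right query} $Ve$. We give the detector $D$ queries of each kind. We may assume that the left queries are orthonormal, and likewise the right queries.

\emph{Fresh noise.} Let $\mathcal U$ and $\mathcal E$ be the spans of the left and right queries made so far. The answers amount to the orthogonal projection of $V$ onto $\mathcal U\otimes\R^n+\R^L\otimes\mathcal E$. A new left query adds the projection onto $u\otimes\mathcal E^\perp$, and a new right query adds the projection onto $\mathcal U^\perp\otimes e$. Each of these spaces is orthogonal to the one already seen. Given $Y$ and the past, the component of $G$ in the new space is standard Gaussian. So the detector can be simulated exactly from an oracle that answers
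\[
\eta Y^\top u+\delta g\quad\text{to a left query},\qquad \eta Ye+\delta g\quad\text{to a right query},
\]
with a fresh $g$ each time. The simulation projects the answer onto $\mathcal E^\perp$ or $\mathcal U^\perp$ and fills in the part that is already known. We work with this oracle from now on.

\emph{Left queries reach few candidates.} Let $\mathcal A_w$ be the event that $\hat w=w$ or that the left queries satisfy $\sum_tu_{t,w}^2>K^{-1/2}$. The queries are unit vectors, so at most $D\sqrt K+1$ of these events occur in any run. Hence
\begin{equation}\label{eq:few}
\frac1L\sum_w\PP_0(\mathcal A_w)\le\frac{D\sqrt K+1}{L}=o(1).
\end{equation}
Fix $w$. To decide $\mathcal A_w$, we can halt the run just before answering a left query that takes the sum above $K^{-1/2}$. Modify this halted run by deleting the term $\eta u_{t,w}y_w$ from every left answer. Given $Y$, the chain rule bounds the Kullback--Leibler divergence between the two runs by $K^{-1/2}\|y_w\|^2/(2\delta^2)$. Under both $\PP_0$ and $\PP_w$ we have $\E\|y_w\|^2\le2n=o(\sqrt K)$. By Pinsker's inequality, the modification changes the probability of $\mathcal A_w$ by $o(1)$ under both measures.

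\emph{Right queries form a linear test.} The modified run depends on $y_w$ only through at most $D$ measurements $y_w^\top e$. The other rows of $Y$ have the same distribution under $\PP_0$ and $\PP_w$, so we may treat them and the noise as internal randomness. The probability of $\mathcal A_w$ given $y_w$ is then a linear test. Lemma~\ref{lem:fool} gives
\[
\PP_w(\hat w=w)\le\PP_w(\mathcal A_w)\le\PP_0(\mathcal A_w)+o(1).
\]
Together with \eqref{eq:few}, this contradicts \eqref{eq:success}. Thus $P>D\ge c\gamma^{-2}\log K$.
\end{proof}

For communication there is an additional difficulty. A short protocol reveals little about a typical $v_w$ \emph{given} $Y$, under $\PP_0$. To obtain a product test, we need it to reveal little about $v_w$ \emph{without} conditioning on $y_w$, under $\PP_w$. We stop the protocol when the second kind of information becomes large, and use hypercontractivity to show that the first kind is then large too.

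\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Put $b=D/(2s)$ and $a=\delta^2b/8$. Both are of order $\gamma^{-2}\log K$, and $W\le e^{a/2}$ if $c$ is small enough. Suppose that $B\le aL/20$. Then
\begin{equation}\label{eq:B}
Be^{-a}=o(1),\qquad 4Be^{sb}\le e^D.
\end{equation}
Pad the protocol so that its transcript $\Pi$ has exactly $B\ge1$ bits.

\emph{The protocol as seen by one candidate.} Fix $w$, write $y=y_w$ and $v=v_w$, and condition on the other rows $Y_{-w}$ of $Y$. They have the same distribution under $\PP_0$ and $\PP_w$. The blocks of the other rows of $V$ are now independent. So for each prefix $\pi$ of a transcript,
\[
\PP(\Pi\text{ begins with }\pi\mid y,v,Y_{-w})=\prod_{i=1}^sf_{\pi,i}(v^{(i)}),
\]
where $f_{\pi,i}$ is the probability that the input of server $i$ is consistent with the bits it writes in $\pi$. Appending a bit changes only the factor of the server that writes it, and cannot increase that factor. Define
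\[
p_\pi=\prod_i\Gm[f_{\pi,i}],\qquad r_{\pi,i}=\frac{f_{\pi,i}}{\Gm[f_{\pi,i}]},\qquad R_{\pi,i}=U_\eta r_{\pi,i}.
\]
The number $p_\pi$ is the conditional probability of $\pi$ under $\PP_w$, so the $p_\pi$ of each length sum to one. We ignore prefixes with $p_\pi=0$. They have probability zero for every $y$, because $v$ has a density given $y$.

Say that the run \emph{stops} at the first prefix $\pi$ for which $r_{\pi,i}(v^{(i)})>e^b$ for some $i$. This $i$ must be the last writer. Let $\mathcal S_1$ be the event that the run stops with $r_{\pi,i}(v^{(i)})>e^aR_{\pi,i}(y^{(i)})$. Let $\mathcal S_2$ be the event that it stops and this inequality fails.

\emph{The event $\mathcal S_2$ is unlikely under $\PP_w$.} Put $\kappa=1/(1+\eta)$, so that $2\kappa-1=\delta^2/(1+\eta)^2\ge\delta^2/4$. If numbers $r,R$ satisfy $e^b<r\le e^aR$, then
\[
r=r^\kappa\, r^\kappa\, r^{1-2\kappa}\le r^\kappa(e^aR)^\kappa e^{-b\delta^2/4}\le e^{-a}r^\kappa R^\kappa.
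\]
Under $\PP_w$, the pairs $(y^{(i)},v^{(i)})$ are independent pairs of $\eta$-correlated standard Gaussians. Both $r_{\pi,i}$ and $R_{\pi,i}$ have Gaussian mean one, so the second inequality in \eqref{eq:hyper} gives
\[
\E\bigl[r_{\pi,i}(v^{(i)})^\kappa R_{\pi,i}(y^{(i)})^\kappa\bigr]\le1.
\]
The probability that $\mathcal S_2$ occurs at $\pi$ is therefore at most $p_\pi e^{-a}$. Summing over nonempty prefixes gives $\PP_w(\mathcal S_2)\le Be^{-a}=o(1)$.

\emph{The event $\mathcal S_1$ is unlikely under $\PP_0$, on average over $w$.} Let $\pi_t$ be the first $t$ bits of $\Pi$, and put
\[
J_t=\frac{r_{\pi_t,i}(v^{(i)})}{R_{\pi_t,i}(y^{(i)})}=\frac{\PP_0(\pi_t\mid Y,v^{(i)})}{\PP_0(\pi_t\mid Y)}.
\]
Given $Y$ and $v^{(i)}$, the likelihood ratio $1/J_t$ is a supermartingale that starts at one. Hence $\log J_t$ is a submartingale, and $\E(\log J_B)_-\le\E[1/J_B]\le1$. Also $\E\log J_B$ is the conditional mutual information $I(\Pi;v_w^{(i)}\mid Y)$. Doob's maximal inequality gives
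\[
\PP_0\Bigl(\max_t\log J_t>a\Bigr)\le\frac{I(\Pi;v_w^{(i)}\mid Y)+1}{a}.
\]
The $Ls$ vectors $v_w^{(i)}$ are independent given $Y$. So their mutual informations with $\Pi$ sum to at most $I(\Pi;V\mid Y)\le B$. It follows that the average of $\PP_0(\mathcal S_1)$ over $w$ is at most $(B/L+s)/a\le1/20+o(1)$.

\emph{A product test.} Let $\mathcal A$ be the event that either $\mathcal S_1$ occurs, or the run never stops and $\hat w=w$. We claim that $\varphi(y)=\PP(\mathcal A\mid y,Y_{-w})$ is a product test.

Split $\mathcal A$ according to which alternative occurs, and according to the prefix $\pi$ at which the run stops or ends. Given $y$ and $v$, each piece has probability
\[
\prod_if_{\pi,i}(v^{(i)})\,\chi_i(y^{(i)},v^{(i)})
\]
for some indicator functions $\chi_i$, because every condition in its definition concerns one block. Let $\pi'$ be $\pi$ without its last bit. The conditions include that the run did not stop at $\pi'$, so
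\[
f_{\pi,i}\chi_i\le f_{\pi',i}\chi_i\le e^b\,\Gm[f_{\pi',i}].
\]
Now average over $v$, whose blocks are independent given $y$. The piece becomes $e^{sb}p_{\pi'}$ times a product of $[0,1]$-valued functions of the blocks of $y$. Each $\pi'$ arises from at most four pieces. The total weight is thus at most $4Be^{sb}$, and \eqref{eq:B} proves the claim.

Apply Lemma~\ref{lem:fool} and average over $Y_{-w}$. This gives
\[
\PP_w(\hat w=w)\le\PP_w(\mathcal A)+\PP_w(\mathcal S_2)\le\PP_0(\mathcal A)+o(1)\le\PP_0(\hat w=w)+\PP_0(\mathcal S_1)+o(1).
\]
The average of the right side over $w$ is at most $1/20+o(1)$, which contradicts \eqref{eq:success}. Hence $B>aL/20$. Since $L\ge W/2$, the theorem follows.
\end{proof}

\section{Random Projection Algorithm}\label{sec:alg}

Algorithm~\ref{alg} uses the same random directions as \cite{DIRS}. In place of counting maximizers, it applies the robust vertex test of \cite{AGKM} to the projected rows. We write $\C_w$ for row $w$ of $\C$.

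\begin{algorithm}[h]
\caption{Novel word detection from projected rows}
\label{alg}
\begin{algorithmic}[1]
\Require $K$, $\gamma$, $\Delta$, and products with $\C$
\Ensure The set $\mathcal I$ of novel words
\State $P\gets\lceil c_2\gamma^{-2}\log K\rceil$, \ $\varepsilon\gets\gamma^2\Delta/100$ \Comment{$c_2$ is a large absolute constant}
\State Draw $\Gamma\in\R^{W\times P}$ with independent $\mathcal N(0,1/P)$ entries
\State For each word $w$, obtain a vector $\hat z_w$ within $\varepsilon$ of $z_w=(\C_w-\C_1)\Gamma$
\State $\mathrm{Far}(w)\gets\{\hat z_{w'}:\|\hat z_{w'}-\hat z_w\|>\gamma\Delta/2\}$
\State $\mathcal I\gets\{w:\mathrm{dist}(\hat z_w,\conv\mathrm{Far}(w))>2\varepsilon\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For a bounded set $\mathcal T$ of row vectors, the matrix deviation inequality \cite[Theorem 9.1.1]{Ver} states that
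\[
\E\sup_{t\in\mathcal T}\bigl|\|t\Gamma\|-\|t\|\bigr|=O\Bigl(P^{-1/2}\,\E\sup_{t\in\mathcal T}|tg|\Bigr).
\]
Let $\mathcal T$ be the set of differences of points in the convex hull of the novel rows. It is the convex hull of at most $K^2$ vectors of norm at most $\Delta$, so the right side is $O(\Delta\sqrt{(\log K)/P})$. With probability at least $0.9$, the projection therefore changes all these distances by at most $\gamma\Delta/10$. The points $z_w$ then have diameter at most $1.1\Delta$. Each novel point is at least $0.9\gamma\Delta$ from the convex hull of the other novel points, and from every non-novel point.

If $w$ is not novel, then $\mathrm{Far}(w)$ contains the estimates of all novel words. So $\hat z_w$ is within $2\varepsilon$ of its convex hull, and $w\notin\mathcal I$.

If $w$ is novel, then $\mathrm{Far}(w)$ contains no novel word of the same topic. The true point of each of its members is thus at least $0.9\gamma\Delta$ from $z_w$. It must put weight at least $0.9\gamma/1.1\ge0.8\gamma$ on the other novel points. The same holds for convex combinations of such points, which are therefore at least $0.72\gamma^2\Delta>4\varepsilon$ from $z_w$. Hence $w\in\mathcal I$.

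In the distributed setting, $\C$ is a sum of $S$ matrices, each known to one server. Each server rounds its share of $z_w$ to the lattice $\frac{\varepsilon}{S\sqrt P}\mathbb Z^P$, and we take $\hat z_w$ to be the sum of the rounded shares. In lattice units, this sum lies in a ball of radius $O(S\sqrt P/\gamma^2)$. The ball of twice that radius contains $e^{O(P\log(S/\gamma))}$ integer points. Choose a prime larger than this number and at most twice as large. By a union bound over a random choice, some linear form modulo this prime is injective on the integer points of the first ball. Each server writes the value of this form on its rounded share, which takes $O(P\log(S/\gamma))$ bits per word. The sum of these values determines $\hat z_w$.
\end{proof}

\section{Discussion}

In the range \eqref{eq:range}, the optimal number of projections for novel word detection is $\Theta(\gamma^{-2}\log K)$. The isotropic directions of \cite{DIRS} are as good as any adaptive choice, up to a constant factor. The saving over their bound comes from the use made of the projected values, at the price of solving a convex program for each word. For fixed $\gamma$ and $s$ servers, the communication complexity is $\Theta(W\log K)$ bits. Lemmas~\ref{lem:valid} and~\ref{lem:fool} also give a result about a single vector. Deciding whether it lies in a known polytope with at most $K$ vertices and unit diameter, or at distance at least $\gamma$ from it, takes $\Omega(\gamma^{-2}\log K)$ randomized adaptive linear measurements.

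Theorem~\ref{thm:proj} concerns the population matrix. For a finite corpus, a single product computed with unlimited precision can encode the whole empirical matrix. The meaningful resource is then the number of bits, which Theorem~\ref{thm:comm} bounds. That theorem uses servers with different priors, and our constant $s$ is large. We have not determined the communication needed by two servers, or whether the factor $\log(1/\gamma)$ is necessary. For $\gamma<K^{-1/10}$, monotonicity gives a lower bound of order $K^{1/5}\log K$ projections, and the exact order remains open.

\end{document}
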